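# Merging Knowledge Bases in Possibilistic Logic by Consistency Tests

Claude

*Autonomous unpublished manuscript*

## Abstract

Inference from a possibilistic knowledge base with $L$ weights takes about $\log L$ consistency tests. We determine how many tests are needed to merge $n$ such bases. We treat every operator that satisfies postulates (P1)–(P8) of Qi, Du, Liu and Bell and can be computed, like their lexicographic operator, by testing conjunctions of cuts and returning a disjunction of such conjunctions. Up to factors depending on $n$, only four costs occur: constant, $\log L$, $L$, and $L^{\Theta(n)}$. For $L\ge n$, the lexicographic operator is the cheapest, within a factor of 15, of those that distinguish infinitely many weights.

We say more about those operators that have a real interval as their scale and extend possibilistic revision. Logarithmic cost forces them to be locally leximax or leximin. Keeping real weights in the result costs at least linearly many tests, and this is attained. Keeping them by a continuous or associative rule costs $\Theta(L^{n-1})$ tests for $n\ge2$. Finally, under the non-uniform Exponential Time Hypothesis, Horn merging is fixed-parameter tractable in $n$, with advice describing the operator, exactly in the first three of the four cases.

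## 1 Introduction

Belief merging combines knowledge bases that come from different sources and may contradict each other. When sources attach degrees of certainty to their statements, possibilistic logic [7] is a natural framework. One of its attractions is computational: inference reduces to a binary search over the weights, with one classical consistency test per step [12].

Most possibilistic merging operators combine possibility distributions by a numerical rule, such as the product, and return a weighted base [1, 2]. It has been argued that the weights must be kept, since otherwise merging cannot be iterated [1]. Qi, Du, Liu and Bell [16] took the opposite course. Their operator $\Delta^{Lex}$ compares vectors of possibility degrees lexicographically and returns a classical base. They computed it by a sequence of consistency tests, and proposed the study of other operators with classical output.

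Their postulates (P1)–(P8) do not decide between these approaches, since the arithmetic mean also satisfies them. It is therefore natural to ask what is gained by dropping the weights, and whether another operator could be computed as cheaply.

In this paper, we answer these questions for all *admissible* operators. These are the operators that satisfy (P1)–(P8) and can be computed by consistency tests on cuts in the manner of [16]. Let $n$ be the number of sources and $L$ the number of weights.

- The number of tests is bounded in $L$, logarithmic in $L$, linear in $L$, or $L^{\Theta(n)}$, up to factors depending on $n$. There is nothing in between (Theorem 1).
- $\Delta^{Lex}$ can be computed with $O(n!+n\log (L+1))$ tests. For $L\ge n$, no admissible operator that distinguishes infinitely many weights is cheaper by more than a factor of 15 (Theorem 2).
- Suppose the scale is a real interval and merging one base is possibilistic revision. Then logarithmic cost forces the operator to be locally lexicographic (Theorem 3). Keeping weights requires linear cost, and continuous or iterated weighted merging requires essentially exhaustive search (Theorem 4).
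- For Horn bases, the boundary between the last two costs persists for arbitrary algorithms, under a standard complexity assumption (Theorem 5).

Section 2 gives preliminaries, and Section 3 proves the classification. Sections 4, 5 and 6 treat lexicographic, weighted and Horn merging. We then discuss related work and conclude.

## 2 Preliminaries on Possibilistic Logic

We use a propositional language with countably many atoms. Interpretations are restricted to the finitely many atoms of the problem at hand.

A *possibilistic knowledge base* $B$ is a finite set of pairs $(\phi,a)$, where $\phi$ is a formula and $a\in(0,1]$ is its weight. Its *strict cut* $B_{>a}$ is the conjunction of its formulas of weight greater than $a$. Its possibility distribution is
$$\pi_B(\omega)=1-\max\{a\mid(\phi,a)\in B,\ \omega\not\models\phi\},$$
with $\max\emptyset=0$. Thus $\omega\models B_{>1-s}$ iff $\pi_B(\omega)\ge s$.

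We fix a *scale* $D\subseteq[0,1]$ of possibility degrees, with $1\in D$ and $|D|\ge2$, and allow the weights $a$ with $1-a\in D$. A *profile* $\mathcal E=\{B_1,\dots,B_n\}$ is a nonempty multiset of consistent bases. The *vector* of $\omega$ is $(\pi_{B_1}(\omega),\dots,\pi_{B_n}(\omega))$. A merging operator maps a profile and a consistent formula $\mu$ to a formula $\Delta_\mu(\mathcal E)$.

The following postulates were adapted in [16] from [11].

**(P1)** $\Delta_\mu(\mathcal E)\vdash\mu$.

**(P2)** $\Delta_\mu(\mathcal E)$ is consistent.

**(P3)** If the conjunction of $\mu$ and all formulas of $\mathcal E$ is consistent, it is equivalent to $\Delta_\mu(\mathcal E)$.

**(P4)** Up to equivalence, $\Delta_\mu(\mathcal E)$ depends only on the models of $\mu$ and the multiset of distributions $\pi_{B_i}$.

**(P5)** $\Delta_\mu(\mathcal E_1)\wedge\Delta_\mu(\mathcal E_2)\vdash\Delta_\mu(\mathcal E_1\sqcup\mathcal E_2)$.

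**(P6)** The converse of (P5) holds when its left side is consistent.

**(P7)** $\Delta_\mu(\mathcal E)\wedge\mu'\vdash\Delta_{\mu\wedge\mu'}(\mathcal E)$.

**(P8)** The converse of (P7) holds when its left side is consistent.

We do not assume the further postulates (P9) and (P10) of [16].

The *leximax* order sorts two vectors decreasingly and prefers the one that is larger at the first difference. The *leximin* order does the same after sorting increasingly. The models of $\Delta^{Lex}_\mu(\mathcal E)$ are the models of $\mu$ with leximax-best vectors.

For vectors, $x\le y$ is the coordinatewise order, $x\sqcap y$ is the coordinatewise minimum, and ${\downarrow}x=\{z\mid z\le x\}$. Logarithms are to base 2.

## 3 Merging Operators Computed by Consistency Tests

### 3.1 Definition

A *grid* is a finite set $S\subseteq D$ containing 1. A profile is *over* $S$ if $1-a\in S$ for each of its weights $a$. A *selection* $x\in S^n$ chooses one cut from each base and defines the formula
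$$\phi_x=\mu\wedge\bigwedge_{i=1}^n(B_i)_{>1-x_i}.$$
Its models are the models of $\mu$ whose vector is at least $x$. The set $K$ of selections for which $\phi_x$ is consistent is nonempty and downward closed.

**Definition 1** *A* cut procedure *for $\Delta$, $n$ and $S$ is a decision tree whose tests ask whether a selection belongs to $K$. It outputs a set $O\subseteq S^n$ such that $\Delta_\mu(\mathcal E)\equiv\bigvee_{x\in O}\phi_x$, for every $\mu$ and every list of $n$ bases over $S$.*

**Definition 2** *An operator is* admissible *if it satisfies (P1)–(P8) and has a cut procedure for all $n$ and $S$. For $L\ge1$, its* cost *$Q_\Delta(n,L)$ is the least depth that suffices for every grid with at most $L+1$ elements, that is, for $L$ weights.*

A procedure is not told which weights occur in which base. By (P4) this loses nothing, since each base can be padded with tautologies of all the weights.

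**Example 1** The algorithm of [16] is a cut procedure once its inconsistency degrees are computed by binary search. More generally, any operator that maximizes a monotone aggregation of possibility degrees has a cut procedure: test every selection and return the best consistent ones.

We will use the bases
$$B_i^S=\{(p_{i,s},\,1-s)\mid s\in S,\ s<1\},\tag{1}$$
where the $p_{i,s}$ are distinct atoms. The degree of $\omega$ for $B_i^S$ is the least $s$ with $p_{i,s}$ false, or 1 if there is none. By choosing $\mu$, with extra atoms if needed, we can therefore give its models any prescribed nonempty finite list of vectors. In the *standard instance* of a nonempty downward closed set $K$, the models of $\mu$ are all interpretations whose vectors lie in $K$.

### 3.2 Logical properties

We first show that an admissible operator maximizes a sum, whose terms may be infinitely large relative to one another. The argument follows those for scoring rules [15, 17].

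**Proposition 1** *An operator $\Delta$ is admissible iff there are a totally ordered rational vector space $G$ and a nondecreasing map $f:D\to G$, with $f(d)<f(1)$ for $d<1$, such that the models of $\Delta_\mu(\mathcal E)$ are the models of $\mu$ maximizing $\sum_i f(\pi_{B_i}(\omega))$.*

*Proof.* An operator of this form satisfies (P1)–(P8) directly from its definition, and has cut procedures by Example 1.

Conversely, let $\Delta$ be admissible. For $x,y\in D^n$, take an instance in which $\mu$ has exactly two models, with vectors $x$ and $y$. Write $x\succeq y$ if the first is a model of the result. Any two such instances are over a common grid, on which both have $K={\downarrow}x\cup{\downarrow}y$. They give the same output $O$, and $x\succeq y$ iff $x$ is above a member of $O$. So $\succeq$ is well defined. By (P1) and (P2) it is total, and $x\ge y$ implies $x\succeq y$.

In any instance, let $\omega$ be a model of the result and $\omega'$ another model of $\mu$, with vectors $x$ and $y$. Restrict $\mu$ to these two models. Then (P7) gives $x\succeq y$. If also $y\succeq x$, then (P8) makes $\omega'$ a model of the result. Hence the result consists of the $\succeq$-best models. If $x\succeq y\succeq z$, apply these two facts to an instance with three models having these vectors. The first model must be in the result, so $x\succeq z$.

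By (P5) and (P6), $x\succeq y$ and $u\succeq v$ imply $xu\succeq yv$ for the concatenated vectors, strictly if either comparison is strict.

Since profiles are multisets, a comparison is unchanged by applying a permutation $\tau$ to both vectors. If $x\succ\tau x$, then $x\succ\tau x\succ\tau^2x\succ\dots\succ x$, which is impossible. The same holds for $\prec$, so $x\sim\tau x$.

Let $H$ be the group of formal integer combinations of degrees with coefficient sum zero. Each element has the form $[x]-[y]$, where $[x]$ is the formal sum of the entries of $x$. Call it nonnegative if $x\succeq y$. This is well defined: if $[x]-[y]=[x']-[y']$, then $xy'$ is a permutation of $yx'$, which excludes having both $x\succeq y$ and $y'\succ x'$.

We obtain a total preorder on $H$ compatible with addition. Its quotient by ties is an ordered abelian group. Let $G$ be the divisible hull of this group, and let $f(d)$ be the class of $[d]-[1]$. Then $f$ is nondecreasing and its sums represent $\succeq$. Finally, (P3) gives $f(d)<f(1)$ for $d<1$. ∎

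We call $A=f(D)$ the *value set* of $\Delta$. Degrees with the same value are not distinguished by the operator. For upper bounds, we keep only the least degree of each value in the grid. Rounding down to these degrees preserves sums, so it suffices to output the *optimal* selections, namely the consistent ones of greatest sum. For lower bounds, we choose one degree for each value that we use. We can thus regard selections as elements of $A^n$, and we write $\sigma(x)=\sum_i x_i$.

### 3.3 Computational complexity

The cost is governed by two kinds of configurations in $A^n$.

**Definition 3** *Let $X\subseteq A^n$ be finite and nonempty.*

- *$X$ is a* fooling set *if $\sigma(x\sqcap y)<\min_{z\in X}\sigma(z)$ for all distinct $x,y\in X$.*
- *$X$ is a* near-tie *if, for some $\delta>0$, any two distinct members differ by at least $\delta$ in some coordinate, while their sums differ by less than $\delta$.*

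*Let $F(n)$ and $T(n)$ be the suprema of the sizes of fooling sets and near-ties, respectively.*

In a near-tie, $\sigma(x\sqcap y)\le\max(\sigma(x),\sigma(y))-\delta$ for $x\ne y$. So every near-tie is a fooling set, and $T(n)\le F(n)$.

**Theorem 1** *For every admissible operator, exactly one of the following holds.*

1. *$A$ is finite, and $Q_\Delta(n,L)\le|A|^n$.*
2. *$A$ is infinite, $F(2)$ is finite, and $Q_\Delta(n,L)=\Theta(\log L)$ for every fixed $n$.*
3. *$F(2)$ is infinite, every $T(k)$ is finite, and $Q_\Delta(n,L)=\Theta(L)$ for every fixed $n\ge2$.*
4. *Some $T(k)$ is infinite, and $Q_\Delta(n,L)\ge\lfloor L/k\rfloor^{\lfloor n/k\rfloor}$ for all $n,L\ge k$.*

*In cases 3 and 4, $Q_\Delta(n,L)\ge\lfloor L/2\rfloor$ for all $n\ge2$.*

We prove the theorem through three propositions. The first relates cost to fooling sets.

**Proposition 2**

*(a) If $|A|>L$, then $Q_\Delta(n,L)\ge n\log(L+1)$.*

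*(b) If a fooling set $X\subseteq A^n$ uses at most $L$ values, then $Q_\Delta(n,L)\ge|X|$.*

*(c) $Q_\Delta(n,L)\le F(n)\,(\lceil n\log(L+1)\rceil+1)$.*

*Proof.* (a) Take a grid with $L+1$ distinct values. On the standard instance of ${\downarrow}x$, the output must meet ${\downarrow}x$ exactly in $x$. If ${\downarrow}x$ and ${\downarrow}y$ reach the same leaf, so does their intersection ${\downarrow}(x\sqcap y)$. The output then contains $x\sqcap y$, which forces $x=x\sqcap y=y$. So there are at least $(L+1)^n$ leaves.

(b) By (a) with $L=1$, we may assume $|X|\ge2$. Form the grid from the values used and the degree 1. Let $t=\min_X\sigma$ and $K_0=\{z\mid\sigma(z)<t\}$, which is nonempty. The sets ${\downarrow}x\setminus K_0$, for $x\in X$, are pairwise disjoint.

Suppose fewer than $|X|$ tests are made on the standard instance of $K_0$. Then, for some $x\in X$, the standard instance of $K_0\cup{\downarrow}x$ gives the same answers and the same output. By (P2) this output contains some $z\in K_0$. But in the second instance $\phi_z$ has a model with sum below $t$, which is not optimal.

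(c) For each $t$, the minimal selections with $\sigma(x)\ge t$ form a fooling set. Testing them decides whether the optimum is at least $t$. Use binary search over the at most $(L+1)^n$ possible sums. At the optimal $t$, the consistent minimal selections are exactly the optimal ones. ∎

Next we show that two sources already decide whether fooling sets are bounded. An *alternation of length $m$* consists of $c\in G$ and $y_1,z_1,\dots,y_m,z_m\in A$ with
$$c-z_1<y_1<c-z_2<y_2<\dots<c-z_m<y_m.$$
The pairs $(y_p,z_p)$ then form a fooling set. Indeed, their sums exceed $c$, while for $p<q$ the meet $(y_p,z_q)$ has sum below $c$.

**Proposition 3** *If $F(n)$ is infinite for some $n$, then $A$ has arbitrarily long alternations. In particular, $F(2)$ is infinite.*

*Proof.* Enumerate a large fooling set as $x^0,x^1,\dots$, and let $t$ be its least sum. By Ramsey's theorem, pass to a long subsequence on which the following data are the same for all $p<q$: the signs of the coordinates of $x^q-x^p$, the index $i$ of a largest coordinate, and the index $j$ of a smallest coordinate.

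Let $u(p,q)$ be the total increase and $v(p,q)$ the total decrease of the coordinates from $x^p$ to $x^q$. Both are additive along the sequence. Put $e_p=\sigma(x^p)-t\ge0$. Then
$$u(p,q)-v(p,q)=e_q-e_p,\qquad e_q<u(p,q),\qquad e_p<v(p,q),$$
where the inequalities express $\sigma(x^p\sqcap x^q)<t$. For $o<p<q<s$, it follows that
$$u(p,q)\le v(p,q)+e_q<v(o,s),\qquad v(p,q)\le u(p,q)+e_p<u(o,s).$$

Set $a_p=x^p_i$ and $b_p=-x^p_j$. Both sequences are strictly increasing, and they account for at least a $1/n$ share of $u$ and $v$, respectively. Hence
$$a_q-a_p<n(b_s-b_o),\qquad b_q-b_p<n(a_s-a_o).\tag{2}$$
Since $a_p$ and $-b_p$ lie in $A$, it suffices to show that $(a_p)$ interleaves many times with a translate of $(b_p)$.

By Ramsey's theorem for triples, we may assume that $a_s-a_q\ge a_q-a_p$ holds for all $p<q<s$ or for none. Reversing and negating both sequences preserves (2) and the desired interleaving, so we may assume it holds for all.

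Put $\alpha_p=a_p-a_0$ and $\beta_p=b_p-b_1$. Then $\alpha_{p+1}\ge2\alpha_p$. For $p\ge3$, (2) gives
$$\beta_p<n\alpha_{p+1},\qquad \alpha_p/2\le a_p-a_2<n\beta_{p+1}.$$
Choose $h$ with $2^{h-1}\ge2n$. The first inequality gives $\beta_p<\alpha_{p+h}$. The second gives $2n\alpha_p\le\alpha_{p+h-1}<2n\beta_{p+h}$. Therefore
$$\beta_3<\alpha_{3+h}<\beta_{3+2h}<\alpha_{3+3h}<\cdots.$$
As $h$ depends only on $n$, this chain can be made arbitrarily long. ∎

Algorithm 1 handles operators with bounded near-ties. It partitions the values of the grid into intervals, called *blocks*. A *box* is a product of $n$ blocks.

---

**Algorithm 1**: Computing the optimal selections

**Data**: $n$, the values of a grid, and a test for membership in $K$

**Result**: the set of optimal selections

1. Start with one block and one live box, containing all selections.
2. **while** some block has more than one element **do**
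   - (i) Split a block of greatest diameter $\delta$ at the midpoint of its extreme elements.
   - (ii) Replace each live box by its at most $2^n$ sub-boxes.
   - (iii) Test the least element of each live box, and discard the box if that element is not in $K$.
   - (iv) Let $t$ be the greatest sum of the remaining least elements. Discard every box whose greatest element has sum below $t$.
3. **return** the elements of the live boxes.

---

**Proposition 4** *Algorithm 1 is correct and uses at most $6^n(n+1)\,T(n)\,L$ tests.*

*Proof.* A box containing an optimal selection is never discarded. After at most $L$ rounds all boxes are singletons, and steps (iii) and (iv) leave only the optimal ones.

Consider the end of a round. Each midpoint, when chosen, was at least half the diameter of its block away from all earlier midpoints. The chosen diameters never increase. So all midpoints are at least $\delta/2$ apart, and all blocks have diameter at most $\delta$. Number the blocks in order. Two blocks whose numbers differ by at least 3 are at least $\delta$ apart.

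The least elements of the live boxes have sums in $[t-n\delta,t]$. Cover this range by $n+1$ half-open intervals of length $\delta$. Classify the least elements by the interval containing their sum and by their $n$ block numbers modulo 3. Each nonempty class is a near-tie. Thus at most $3^n(n+1)T(n)$ boxes are live, and each causes at most $2^n$ tests in the next round. ∎

*Proof of Theorem 1.* By Proposition 3 and $T(k)\le F(k)$, the four conditions on $A$, $F$ and $T$ are exclusive and exhaustive. In case 1, test every selection. Case 2 follows from Propositions 3, 2(a) and 2(c).

In cases 3 and 4, take a fooling set of size $\lfloor L/2\rfloor$ in $A^2$. Pad it to $n$ coordinates with one of the values it uses. Proposition 2(b) gives $Q_\Delta(n,L)\ge\lfloor L/2\rfloor$. Proposition 4 then completes case 3.

Suppose $T(k)$ is infinite, and let $m,r\ge1$. Take a near-tie of size $mr$, with parameter $\delta$. Its sums lie in a half-open interval of length $\delta$, which we divide into $r$ equal parts. One part yields a set $X\subseteq A^k$ of size $m$ with the following property:

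(∗) distinct members differ by at least $\delta$ in some coordinate, and their sums differ by less than $\delta/r$.

Then $X^r$ is a near-tie of size $m^r$ that uses at most $km$ values. Take $m=\lfloor L/k\rfloor$ and $r=\lfloor n/k\rfloor$, pad as before, and apply Proposition 2(b). ∎

Case 1 occurs when $f(d)=0$ for all $d<1$. Sections 4 and 5 give natural examples of the other cases. In contrast with Proposition 3, no fixed number of sources separates cases 3 and 4.

**Example 2** Fix $k\ge2$, and let $G$ consist of the rational polynomials in a positive infinitesimal $\varepsilon$. Let $A=\{k\varepsilon^j,-\varepsilon^j\mid j\ge0\}$, on a scale of the same order type. One entry $k\varepsilon^j$ and $k$ entries $-\varepsilon^j$ sum to zero for every $j$. So $T(k+1)$ is infinite.

For $n\le k$, an exponent occurs in $x\in A^n$ iff it occurs in $\sigma(x)$. In a near-tie whose $\delta$ has least exponent $J$, all members therefore use the same set of at most $n$ exponents below $J$. Entries with exponents above $J$ differ by less than $\delta$. Hence $T(n)\le(2n+3)^n$, and the cost is $O(L)$ for up to $k$ sources.

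## 4 Syntactical Counterpart of Lexicographic Merging

We now show that $\Delta^{Lex}$ is essentially the cheapest admissible operator outside case 1. We need to find a maximum using threshold questions. A bound of the following order is due to Gao et al. [8]. We include a proof to obtain the constants.

**Proposition 5** *The maximum of $M\ge1$ unknown integers in $[0,2^b)$ can be found with at most $3M+2b$ comparisons of an unknown with a constant.*

*Proof.* Walk in the binary tree of dyadic intervals, starting at the root. Each edge between the root and the current node is either *final* or *labelled* by an unknown that does not exceed the right end of the edge's lower node. Unknowns that are neither labels nor discarded are *free*. Repeat the following step until all unknowns are discarded.

If no unknown is free, make the topmost labelled edge final and free its label. Take a free unknown $w$. While $w$ exceeds the right end of the current node, move up and discard the label of the edge crossed. If the node is now a leaf, discard $w$. Otherwise move to the right child if $w$ is at least its left end, and to the left child if not. Label that edge by $w$.

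A final edge is never climbed, because when it became final no remaining unknown exceeded its lower node. After each step, the left end of the current node is at most the maximum and at least every discarded unknown. To check this after a climb, note that the last node left is a left child and that the step ends at its right sibling. So the final left end is the maximum.

Each step discards $w$ or creates a label that is later discarded or freed. There are at most $b$ final edges, hence at most $M+b$ steps. Each step uses at most two comparisons, plus one per upward move, and there are at most $M$ upward moves. ∎

**Theorem 2** *We have*
$$Q_{\Delta^{Lex}}(n,L)\le11\,n!+2n\lceil\log(L+1)\rceil.$$
*If $\Delta$ is admissible with infinite value set and $L\ge n$, then $Q_\Delta(n,L)\ge\max\{n!,\,n\log(L+1)\}$. In that case $Q_{\Delta^{Lex}}(n,L)\le15\,Q_\Delta(n,L)$.*

*Proof.* Let $v_1\ge\dots\ge v_n$ be the sorted leximax-best consistent selection. Call a sequence $(i_1,\dots,i_j)$ of distinct sources *good* if it is consistent to give them the degrees $v_1,\dots,v_j$ and all other sources the degree $\min S$. The empty sequence is good.

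Suppose we know $v_1,\dots,v_{j-1}$ and the good sequences of length $j-1$. They have at most $n!/(n-j)!$ extensions by one source. For each extension, consider the greatest degree that the new source can consistently receive. One test compares this number with any threshold.

The maximum of these numbers is $v_j$. An optimal selection shows that it is at least $v_j$, and a larger number would give a leximax-better selection. Proposition 5 finds $v_j$, and one more test per extension finds the good sequences of length $j$. The good sequences of length $n$ give all optimal selections. The number of tests is at most
$$\sum_{j=1}^n\Bigl(\frac{4\,n!}{(n-j)!}+2\lceil\log(L+1)\rceil\Bigr)\le4e\,n!+2n\lceil\log(L+1)\rceil.$$

For the lower bound, the $n!$ permutations of $n$ distinct values form a fooling set. Apply Proposition 2(a) and (b). The last claim uses $\lceil\log(L+1)\rceil\le2\log(L+1)$. ∎

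On an infinite scale, $\Delta^{Lex}$ is therefore in case 2. There is a local converse.

**Definition 4** *An admissible operator is* faithful *if the models of $\Delta_\mu(\{B\})$ are always the models of $\mu$ with greatest $\pi_B$. Equivalently, $f$ is strictly increasing.*

Faithfulness says that merging one base is ordinary possibilistic revision.

**Theorem 3** *Let $D$ be a real interval and $\Delta$ a faithful admissible operator. Suppose $Q_\Delta(2,L)<\lfloor L/2\rfloor$ for some $L$. Then $Q_\Delta(n,L)=\Theta(\log L)$ for every fixed $n$. Moreover, every subinterval of $D$ contains an interval on which $\Delta$ compares vectors of all lengths by leximax, or all by leximin. Here all intervals are nondegenerate.*

*Proof.* By Theorem 1 we are in case 2, so alternations have bounded length.

The comparison is leximax on an interval if
$$f(c)-f(b)>r\,(f(b)-f(a))\tag{3}$$
for all $a<b<c$ in it and all positive integers $r$. Indeed, the gain at the first difference between decreasingly sorted vectors then exceeds all later losses. Exchanging the two differences in (3) gives the corresponding condition for leximin.

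Suppose both conditions fail on every subinterval of some interval $I_0$. Measure lengths and distances through $f$. In any subinterval, take $a,b,c,r$ violating (3), and divide $[b,c]$ into $2r$ closed intervals. One of them is shorter than its distance from $a$, which lies to its left. The failure of the leximin condition similarly gives an interval shorter than its distance from a point to its right.

We can thus choose closed intervals $I_1\supset\dots\supset I_m$ inside $I_0$, and points $d_j\in I_{j-1}$ lying alternately left and right of $I_j$, such that the distance from $d_j$ to $I_j$ exceeds the length of $I_j$. Take $w\in I_m$. The numbers $f(d_j)-f(w)$ alternate in sign and strictly decrease in absolute value. Reflecting the left points about $f(w)$ gives an alternation of length at least $m/2-1$. As $m$ is arbitrary, this is a contradiction. ∎

## 5 Compatibility with Weighted and Iterated Merging

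We next determine the price of keeping weighted information.

**Definition 5** *An operator* keeps weights *if there are functions $\oplus_n:D^n\to[0,1]$ such that it always selects the models of $\mu$ whose vectors maximize $\oplus_n$. It is* iterable *if $\oplus_n(x)=x_1\oplus\dots\oplus x_n$ for a commutative and associative operation $\oplus$ on $D$.*

Such an operator combines the sources into one possibility distribution, from which the result for any $\mu$ can be read. The mean keeps weights. The product on $D=(0,1]$ is iterable. Both are faithful and admissible.

**Theorem 4** *Let $D$ be a real interval and $n\ge2$.*

*(a) Every faithful admissible operator that keeps weights has $Q_\Delta(n,L)\ge\lfloor L/2\rfloor$.*

*(b) Some such operator has $Q_\Delta(n,L)\le2^{O(n\log n)}L$.*

*(c) If such an operator is iterable, or if its function $\oplus_2$ is continuous, then*
$$L^{n-1}/n\le Q_\Delta(n,L)\le2(L+1)^{n-1}.$$

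*Proof.* (a) Otherwise $\Delta$ is in case 2. By Theorem 3, $\oplus_2$ represents leximax or leximin on some interval. We apply the classical argument of [6]. For leximax, fix $b<b'$ in the interior of that interval. As $a>b'$ ranges over the interval, the real intervals $(\oplus_2(a,b),\oplus_2(a,b'))$ are nonempty and pairwise disjoint. There are uncountably many, which is impossible. For leximin, use $a<b$.

(b) Enumerate the rationals of $D$ as $q_1,q_2,\dots$, and put
$$f(d)=\sum_{j:\,q_j\le d}\frac1{j!},\qquad\oplus_n(x)=\frac{\sum_i f(x_i)}{n f(1)}.$$
The map $f$ is strictly increasing, so the operator is faithful and admissible. Let $c_j(x)$ count the coordinates with $x_i\ge q_j$. Then $\sum_i f(x_i)=\sum_j c_j(x)/j!$. The tails $\tau_j=\sum_{l>j}1/l!$ satisfy $j\tau_j<1/j!$.

Consider a near-tie with parameter $\delta$, and let $J\ge0$ be least with $\tau_J<\delta$. If the count sequences of two members first differed at some $j$ with $n<j<J$, their sums would differ by at least $1/j!-n\tau_j>\tau_j\ge\delta$. Hence $(c_1,\dots,c_J)$ is determined by its first $n$ entries and its last, and takes at most $(n+1)^{n+1}$ values.

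These counts determine, up to a permutation, the cell of each coordinate in the partition of $D$ by the thresholds $q_1,\dots,q_J$. Two members with the same cells in the same order differ in value by at most $\tau_J<\delta$ in every coordinate, so they are equal. Thus $T(n)\le n!\,(n+1)^{n+1}$, and Proposition 4 applies.

(c) We first show that $A$ contains arbitrarily long arithmetic progressions.

In the iterable case, fix $a<b$ in $D$. For $0\le j\le L$, let $d_j$ be the combination of $j$ copies of $b$ and $L-j$ copies of $a$. Since $f(a)<f(b)$, we have $d_0<\dots<d_L$. Also $d_{j-1}\oplus d_{j+1}=d_j\oplus d_j$, so $f(d_{j-1})+f(d_{j+1})=2f(d_j)$.

In the continuous case, fix $a=g_0<\dots<g_L$ in $D$. Choose $a'>a$ so close to $a$ that $\oplus_2(g_j,a')<\oplus_2(g_{j+1},a)$ for all $j<L$. Start with $d_0=a$. Given $d_j\le g_j$, we have
$$\oplus_2(d_j,a)<\oplus_2(d_j,a')<\oplus_2(g_{j+1},a).$$
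The intermediate value theorem gives $d_{j+1}\in(d_j,g_{j+1})$ with $\oplus_2(d_{j+1},a)=\oplus_2(d_j,a')$. Thus $f(d_{j+1})-f(d_j)=f(a')-f(a)$.

The $L^n$ vectors over $L$ consecutive terms of a progression have at most $nL$ different sums. Vectors with equal sums form a fooling set, so Proposition 2(b) gives the lower bound. For the upper bound, fix $n-2$ coordinates in every possible way. In each remaining plane, the boundary of $K$ is a staircase that can be traced with at most $2L+1$ tests. ∎

Postulate (P6) matters here. The minimum rule is continuous, iterable and of logarithmic cost, but it violates (P6), because one low degree drowns the others.

## 6 Merging Horn Knowledge Bases

We now consider algorithms that may inspect the formulas. The problem HORN-MERGE($\Delta$) is as follows.

- **Input:** a grid $S$, a profile $\mathcal E$ of $n$ bases of weighted Horn clauses over $S$, a consistent Horn formula $\mu$, and an atom $\psi$.
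- **Question:** does $\Delta_\mu(\mathcal E)\models\psi$ hold?

Weights are written as positions in $S$, and $N\ge|S|$ is the input length. Since $\Delta$ need not be computable, algorithms receive advice depending only on $n$ and $S$. Its length counts as running time.

The non-uniform version of the Exponential Time Hypothesis (ETH) [9] states that, for some $\eta>0$, 3-SAT on $v$ variables cannot be solved in time $O(2^{\eta v})$, even with such advice depending on $v$.

**Theorem 5** *Let $\Delta$ be admissible. In cases 1–3 of Theorem 1, HORN-MERGE($\Delta$) is solvable in time $g(n)N^{O(1)}$ for some function $g$. In case 4, assuming non-uniform ETH, there is $\gamma>0$ such that it is not solvable in time $O(N^{\gamma n})$ for any sufficiently large fixed $n$.*

*Proof.* In cases 1–3, $T(n)$ is finite. Run Algorithm 1 and check $\phi_x\models\psi$ for each returned $x$. All logical tests take polynomial time.

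The algorithm only compares sums of at most $\max(n,2)$ grid values. The outcomes of all such comparisons form a homogeneous system of linear equations and strict inequalities. It is solvable in $G$, and hence in the rationals by Fourier–Motzkin elimination. By Cramer's rule it has an integer solution of length polynomial in $|S|$ and $\log n$. This solution is the advice.

In case 4, let $T(k)$ be infinite and put $r=\lfloor n/k\rfloor$. Given a 3-CNF formula on $v$ variables, add dummy variables and divide the variables into $r$ groups of size $\lceil v/r\rceil$. Take $X$ satisfying (∗) with $m=2^{\lceil v/r\rceil}$, and let $S$ consist of its degrees and 1. Identify $X$ with the truth assignments of each group. Give each group $k$ bases of the form (1), and leave any remaining bases empty. Let $\mu$ consist of the following clauses:

- $p_{i,y_j}\to e_{b,y}$, where $y\in X$, $y_j<1$, and $i$ is the $j$-th source of group $b$;
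- $\bigwedge_{y\in X}e_{b,y}\to\bot$ for each group $b$;
- $\bigwedge_{y\models\ell}e_{b,y}\to h_\ell$ for each literal $\ell$ of group $b$;
- $h_{\ell_1}\wedge h_{\ell_2}\wedge h_{\ell_3}\to\bot$ for each input clause $\ell_1\vee\ell_2\vee\ell_3$;
- $h_w\to s_w$ and $h_{\neg w}\to s_w$ for each variable $w$, and $\bigwedge_w s_w\to\psi$.

A selection $x$ asserts exactly the atoms $p_{i,s}$ with $s<x_i$. Let $x^b$ be its part in group $b$, and call $y\in X$ a *survivor* there if $x^b\le y$. Forward chaining derives $e_{b,y}$ exactly for the non-survivors. It derives $h_\ell$ exactly when no survivor satisfies $\ell$.

A consistent selection has a survivor in every group. It entails $\psi$ iff each group has exactly one, and these survivors then form a satisfying assignment. So if the input is unsatisfiable, the merged base does not entail $\psi$.

Suppose the input is satisfiable, and ignore the constant contribution of the empty bases. A satisfying assignment, viewed as an element of $X^r$, is a consistent selection, because a fooling set is an antichain. Its sum is at least $r\min_X\sigma$. A consistent selection with two survivors $y,y'$ in group $b$ has $x^b\le y\sqcap y'$. By (∗), its sum is at most $r\max_X\sigma-\delta<r\min_X\sigma$. Hence every optimal selection entails $\psi$.

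For fixed $n$, the instance has length $N\le2^{v/r}v^{O(1)}$ and can be built in time of that order. The grid, $X$ and the advice depend only on $v$. Since $n\le2kr$, time $O(N^{\gamma n})$ is at most $2^{2k\gamma v}v^{O(1)}$. For $\gamma=\eta/(3k)$ and $r>1/\eta$, this contradicts non-uniform ETH. ∎

## 7 Related Work

The closest work is [16], which supplies the postulates, the operator $\Delta^{Lex}$, and the style of algorithm formalized in Definition 1. It does not bound the number of tests. Syntactical counterparts of numerical combination rules are given in [1, 2]. The complexity of distance-based merging is studied in [10], in terms of classes in the polynomial hierarchy. We know of no earlier classification of merging operators by their dependence on the numbers of sources and weights.

Proposition 1 adapts a known argument from voting theory [15, 17]. Leximin and leximax were characterized by d'Aspremont and Gevers [5], who assume invariance under increasing changes of scale. Theorem 3 assumes a bound on cost instead and obtains a local conclusion. Algorithms for leximin optimization, including branching over tied agents, are compared in [3].

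Several proofs use established techniques. Certifying a monotone search by its border is standard [13]. Branch and bound on boxes is used in monotonic optimization [18], and its cost is bounded by packing numbers in [14]. The extraction of rapidly growing subsequences by Ramsey's theorem appears in [4]. The contribution here is the classification itself, including the reduction to two sources and the amplification of near-ties, together with its consequences for merging.

## 8 Conclusion and Discussion

We have classified the operators that satisfy (P1)–(P8) and can be computed by consistency tests on cuts. The classification explains the design of [16]. For faithful operators on a real interval, the logarithmic cost of possibilistic inference survives merging only if the weights are dropped and the aggregation is locally lexicographic. Weights can be kept at linear cost, but only by a rule that is neither continuous nor iterable.

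The classification does not cover operators that use distances between interpretations, such as the Hamming distance, since these need not have cut procedures. It also remains open which exponents occur in case 4, and whether Theorem 3 can be extended to an explicit global description of the logarithmic operators.
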